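\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}

\title{Subsampling fractional time series without a density assumption\\
and the critical exponent $1/4$ for lattice innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subsampling for arbitrary measurable statistics of a causal linear process whose coefficients decay like a power and satisfy an analyticity condition, as in FARIMA models with non-integer $d<1/2$. The innovations are iid with finite variance and may be discrete. We prove that subsampling is consistent when the block length $b$ is at most $n^{1/4}$ divided by a suitable power of $\log n$. No mixing, Lipschitz or concentration assumption is needed. The exponent is optimal: if the filter is invertible and the innovations take finitely many values, there is an asymptotically normal statistic for which subsampling fails unless $b=o(n^{1/4})$. The same holds up to a logarithm for lattice innovations. For causal ARMA processes with a non-trivial autoregressive part and finitely valued innovations, every choice of block lengths fails for some converging statistic.
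\end{abstract}

\section{Introduction}

Politis and Romano (1994) \cite{PR} proved that subsampling recovers the limit law of any converging statistic of a strongly mixing sequence, provided that the block length satisfies $b\to\infty$ and $b/n\to0$. Bertail \textit{et al.} (2004) \cite{BHPW} extended the method to diverging statistics such as the sample maximum. Discrete innovations, however, easily destroy mixing. The standard example is
\begin{equation}\label{AR}
X_t=\frac1r(X_{t-1}+\varepsilon_t),\qquad \varepsilon_t\ \mbox{iid and uniform on }\{0,\ldots,r-1\},
\end{equation}
see Chernick (1981) \cite{Ch} and Andrews (1984) \cite{And}. Doukhan, Prohl and Robert (2011) \cite{DPR} reached such models through the weak dependence coefficients of Doukhan and Louhichi (1999) \cite{DL}. Their conditions involve the Lipschitz constant of the statistic, the regularity of its law and the summability of these coefficients. This leaves open whether subsampling can work for \emph{every} statistic of such a non-mixing model.

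The same question arises under long memory. Sample means, of the process or of a function of it, were treated by Hall \textit{et al.} (1998) \cite{HJL}, Nordman and Lahiri (2005) \cite{NL} and Zhang \textit{et al.} (2013) \cite{ZHWW}. General statistics of Gaussian subordinated processes were treated by Betken and Wendler (2018) \cite{BW} and by Bai and Taqqu (2017) \cite{BT}, who allow every $b=o(n)$. Betken and Wendler asked what happens for non-Gaussian linear processes.

We answer this question, up to a power of $\log n$, for the class of all innovation laws with finite variance and for filters with analytic power decay, FARIMA filters included. For every such law and every statistic, the subsampling error is at most
\[
C\big(b^4(\log n)^A/n\big)^{\delta}.
\]
For invertible filters and finitely valued innovations the condition $b^4=o(n)$ is necessary. In particular the customary choice $b\approx\sqrt n$ is not valid for all statistics. For the autoregression (\ref{AR}) no choice of $b$ is valid for all statistics. Thus, with discrete innovations, slow decay of the coefficients helps.

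The exponent arises as follows. A block of $b$ exact observations determines about $b^2$ past innovations. Once these are subtracted, the block yields a weighted average of the innovations over a stretch which is another $b^2$ times longer. A statistic of $b$ observations can therefore vary on the time scale $b^4$.

The consistency proof has two parts. We first show that the innovations beyond lag $b^2$ (up to logarithms) act in total variation as if they had a Gaussian component. For a single observation, smoothing by slowly decaying weights goes back to Reich (1982, 1986) \cite{R1,R2}; here the dimension grows. This does not settle the matter, because two distant blocks can determine the same linear functional of the innovations with very high precision. We show that a given frequency is shared in this way at few lags only, and we average over the lags with Plancherel's theorem.

Section \ref{model} describes the processes. Section \ref{sub} states the main results and Section \ref{ext} applies them to extremes. All proofs are in Section \ref{proofs}.

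\section{Hyperbolic linear processes}\label{model}

Let $(\xi_t)_{t\in\mathbb Z}$ be iid with $\E\xi_0=0$ and $\E\xi_0^2=1$, and let
\begin{equation}\label{lin}
X_t=\sum_{j\ge0}a_j\xi_{t-j}.
\end{equation}
We put $a_j=0$ for $j<0$.

\begin{Def}\label{hyp}
The filter $(a_j)$ is hyperbolic with index $\beta>1/2$ if, for some $x_0>0$ and $\rho\in(0,1)$,
\[
a_j=\mathcal A(j)+O(\rho^j),\qquad \mathcal A(z)=\int_0^{x_0}e^{-zx}x^{\beta-1}\psi(x)\,dx,
\]
where $\psi$ is holomorphic near the disc $|x|\le2x_0$, real on the real axis, and $\psi(0)\ne0$. The filter is invertible if $\xi_0$ belongs to the closed linear span of $(X_t)_{t\le0}$.
\end{Def}

Such a filter satisfies $a_j\sim\psi(0)\Gamma(\beta)j^{-\beta}$. The process has long memory if $\beta<1$, and it is $\eta$-weakly dependent in the sense of \cite{DL} with $\eta(r)=O(r^{1/2-\beta})$.

\begin{Ex}
\begin{itemize}
\item Let $\sum a_jz^j=(1-z)^{-d}g(z)$, where $d<1/2$ is not an integer, $g$ is holomorphic near the closed unit disc and $g(1)\ne0$. Deforming Cauchy's integral around the cut $[1,e^{x_0}]$ shows that the filter is hyperbolic, with $\beta=1-d$ and
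\[
\psi(x)=\frac{\sin\pi d}{\pi}\Big(\frac{e^x-1}{x}\Big)^{-d}g(e^x).
\]
It is invertible if $g$ has no zero in the closed disc. This covers FARIMA$(p,d,q)$ and fractional exponential models.
\item The filter $a_j=(j+1)^{-\beta}$ is hyperbolic with $\psi(x)=e^{-x}/\Gamma(\beta)$. It is invertible, because its transfer function has positive real part in the unit disc.
\end{itemize}
\end{Ex}

\section{Subsampling arbitrary statistics}\label{sub}

Let $s_b:\R^b\to\R$ be measurable and put $\K_b(x)=\mathbb P(s_b(X_1,\ldots,X_b)\le x)$. For a step $h\in\{1,\ldots,b\}$ consider the blocks
\[
Y_{b,i}=(X_{ih+1},\ldots,X_{ih+b}),\qquad 0\le i<N=\lfloor(n-b)/h\rfloor+1 .
\]
The overlapping and non-overlapping schemes are $h=1$ and $h=b$. The rough and the smooth subsamplers of \cite{DPR} are
\[
\widehat\K_{b,n}(x)=\frac1N\sum_{i=0}^{N-1}\1\{s_b(Y_{b,i})\le x\},\qquad
\widetilde\K_{b,n}(x)=\int_0^1\widehat\K_{b,n}(x+\epsilon_nv)\,dv ,
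\]
where $\epsilon_n\downarrow0$.

\begin{theo}[Arbitrary innovations]\label{main}
Let $X$ be given by (\ref{lin}) with a hyperbolic filter of index $\beta$. There are $A,\delta>0$, depending only on $\beta$, and $C$, depending on the filter and on the law of $\xi_0$, such that
\[
\E\sup_{x\in\R}\big|\widehat\K_{b,n}(x)-\K_b(x)\big|\le C\Big(\frac{b^4(\log n)^A}{n}\Big)^{\delta}
\]
for all $n\ge3$, all $1\le h\le b\le n$ and all measurable $s_b$.
\end{theo}

\begin{Cor}\label{cor}
In the setting of Theorem \ref{main}, assume that $\K_b$ converges to a continuous distribution function $\K$. If $b=b_n\to\infty$ and $b_n^4(\log n)^A=o(n)$, then $\widehat\K_{b,n}$ and $\widetilde\K_{b,n}$ converge uniformly to $\K$ in probability. The convergence is almost sure if, in addition, $h\in\{1,b\}$ and $b_n$ is a power of two with $b_n\le n^\kappa$ for some $\kappa<1/4$.
\end{Cor}

The next result shows that the exponent $4$ cannot be lowered.

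\begin{theo}[Discrete innovations]\label{lower}
Let the filter be hyperbolic and invertible. Assume one of the following:
\begin{itemize}
\item[(a)] $\xi_0$ takes finitely many values; put $r_n=n$;
\item[(b)] $\xi_0$ takes its values in a translate of a lattice; put $r_n=n(\log n)^4$.
\end{itemize}
There are statistics $s_b$, with $s_b(X_1,\ldots,X_b)$ converging in law to $\mathcal N(0,1)$, which have the following property. For every $b_n\to\infty$ with $b_n=o(n)$ and every choice of steps,
\[
\limsup_n\frac{b_n^4}{r_n}>0\quad\Longrightarrow\quad\limsup_n\Var\widehat\K_{b_n,n}(0)>0 .
\]
If $b_n^4/r_n\to\infty$, then $\widehat\K_{b_n,n}(0)$ converges in law to a Bernoulli$(1/2)$ variable. The same statements hold for $\widetilde\K_{b_n,n}(0)$.
\end{theo}

We finally turn to the boundary case $d=0$, which contains (\ref{AR}) after centering and scaling.

\begin{theo}[Autoregressions]\label{arma}
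Let $X$ be the causal solution of $\Phi(B)X=\Theta(B)\xi$, where $B$ is the backshift. Assume that the polynomials $\Phi,\Theta$ are coprime, that $\Phi$ is non-constant with no zero in the closed unit disc, and that $\xi_0$ takes finitely many values. For every $b_n\to\infty$, $b_n\le n$, there are statistics $s_b$ converging in law to the uniform distribution on $[0,1]$ such that $\widehat\K_{b_n,n}(1/2)$ converges in law to a Bernoulli$(1/2)$ variable.
\end{theo}

\begin{Rem}[discussing the results]\rm\strut
\begin{itemize}
\item \emph{Scope.} Since $s_b$ is arbitrary, Theorem \ref{main} covers any measurable transform of the series, for instance rounded or heavy-tailed ones. For a root $\tau_b(\widehat\vartheta_b-\vartheta)$, replacing $\vartheta$ by $\widehat\vartheta_n$ shifts the argument by $\tau_b(\widehat\vartheta_n-\vartheta)$. This is negligible when $\tau_b/\tau_n\to0$.
\item \emph{What remains open.} A power of $\log n$ separates Theorems \ref{main} and \ref{lower}. The counterexamples use exact observations and are built for the purpose. Particular statistics, or Gaussian innovations \cite{BT}, may allow longer blocks.
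\item \emph{The order of the coefficients is not enough.} Let $\xi_t=\pm1$. Put $e_i=3^{-2l}$ if $i=\lceil9^{l/\beta}\rceil$ with $l$ large, and $e_i=3^{-2i-1}$ for the other $i\ge1$. Then $a_j=\sum_{i>j}e_i$ has exact order $j^{-\beta}$. The sign of $X_t-X_{t-1}=a_0\xi_t-\sum_{i\ge1}e_i\xi_{t-i}$ gives $\xi_t$ a.s., and a ternary expansion then gives all earlier innovations. Two observations thus determine the past, and the argument of Section \ref{parma}, with $U_t=X_t$, yields the conclusion of Theorem \ref{arma}.
\end{itemize}
\end{Rem}

\section{Application to extremes}\label{ext}

Let $g$ be any measurable function and let $\mathbb H_n$ be the distribution function of $\max_{t\le n}g(X_t)$. Let $\widehat{\mathbb H}_{b,n}$ be the rough subsampler of this maximum. As in \cite{BHPW,DPR}, fix $0<t_1<t_2<1$ and normalize by quantiles:
\[
\widehat v=\widehat{\mathbb H}_{b,n}^{\leftarrow}(1/2),\qquad
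\widehat u^{\,-1}=\widehat{\mathbb H}_{b,n}^{\leftarrow}(t_2)-\widehat{\mathbb H}_{b,n}^{\leftarrow}(t_1).
\]

\begin{theo}\label{extr}
In the setting of Theorem \ref{main}, let $b_n^4(\log n)^A=o(n)$. Then $\sup_x|\widehat{\mathbb H}_{b,n}(x)-\mathbb H_b(x)|\to0$ in probability. Assume moreover that $b_n\to\infty$ and that $\mathbb H_n(v_n+x/u_n)\to\mathbb H(x)$ for some $u_n>0$ and $v_n$, where the distribution function $\mathbb H$ is continuous and strictly increasing on $\{0<\mathbb H<1\}$. Then, with $\Delta=\mathbb H^\leftarrow(t_2)-\mathbb H^\leftarrow(t_1)$,
\[
\sup_{x\in\R}\Big|\widehat{\mathbb H}_{b,n}\Big(\widehat v+\frac x{\widehat u}\Big)-\mathbb H\big(\mathbb H^\leftarrow(1/2)+\Delta x\big)\Big|\to0\quad\mbox{in probability.}
\]
\end{theo}

In contrast with Theorem 6 of \cite{DPR}, no smoothing is used and long memory is allowed. The first assertion needs no domain of attraction.

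\section{Proofs}\label{proofs}

The constants $C,c>0$ depend only on the filter and on the law of $\xi_0$, and may change from line to line. Shrinking $x_0$ and changing signs, we assume that $\psi>0$ on $[0,x_0]$.

\subsection{The main bound and notation}\label{not}

Put $W_l=(X_l,\ldots,X_{l+b-1})$.

\begin{Prop}\label{var}
Let $\delta_0=\min\{1/10,(4\beta-2)/5\}$ and $A_0=69+10/\delta_0$. If $n\ge3$, $b\ge n^{1/5}$ and $f_l:\R^b\to[-1,1]$ are measurable, then
\[
\Var\Big(\frac1n\sum_{l=0}^{n-1}f_l(W_l)\Big)\le C\Big(\frac{b^4(\log n)^{A_0}}n\Big)^{\delta_0}.
\]
\end{Prop}

Sections \ref{filter}--\ref{pvar} prove this proposition. They use the scales
\[
R=\lceil b\log^2n\rceil,\quad D=\lceil b^2\log^{65}n\rceil,\quad H=DR^2,\quad\omega=(n/H)^{1/5},\quad K=\lceil H\omega^3\rceil,
\]
and the integer $n_1\in[H\omega^4,2H\omega^4)$ of the form $2^iD$. The proposition is trivial unless $n$ is large and $\omega\ge\log n$, so we assume both. Note that $H$ is of order $b^4\log^{69}n$, that $D\ge n^{2/5}$ and that $\omega\le b^{1/5}$.

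Let $T$ be a set of at most $2b$ non-negative integers and put $v_j=(a_{t+j})_{t\in T}$, so that $(X_t)_{t\in T}=\sum_j\xi_{-j}v_j$. We call $j$ the lag. For $\theta\in\R^T$, with Euclidean norm $|\theta|$, put
\[
c_\theta(j)=\langle\theta,v_j\rangle,\qquad\tilde c_\theta(z)=\sum_{t\in T}\theta_t\mathcal A(z+t).
\]
Then $|c_\theta(j)-\tilde c_\theta(j)|\le C\rho^j|\theta|$ for $j\ge0$. For a set $I$ of lags and a non-negative definite matrix $S$ we write
\[
\Sigma_I=\sum_{j\in I}v_jv_j^\top,\qquad\|\theta\|_I^2=\sum_{j\in I}c_\theta(j)^2,\qquad
|u|_S=\sup\{\langle\theta,u\rangle:\theta^\top S\theta\le1\},
\]
and $|u|_I=|u|_{\Sigma_I}$. If $\Gamma\sim\mathcal N(0,S)$, then $\tv(\Gamma+u,\Gamma)\le|u|_S$.

We use Markov's inequality for a polynomial $P$ of degree $\Lambda$ on an interval of length $L$:
\begin{equation}\label{markov}
\|P'\|_p\le C\Lambda^2L^{-1}\|P\|_p,\qquad p=2,\infty .
\end{equation}
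The case $p=2$ is due to Hille, Szeg\H o and Tamarkin (1937) \cite{HST}.

\subsection{Estimates on the filter}\label{filter}

\begin{Lemma}[Non-degeneracy]\label{nondeg}
If $J\ge D$ and $T\subset[0,J)$, then $\|\theta\|_{[J,2J)}\ge J^{-Cb}|\theta|$.
\end{Lemma}

\pf With $p(x)=\sum_t\theta_te^{-tx}$ we have
\[
\sum_{t\in T}\theta_t\tilde c_\theta(J+t)=\int_0^{x_0}p(x)^2e^{-Jx}x^{\beta-1}\psi(x)\,dx .
\]
Let $s=J^{-2}$ and $x\in[s,2s]$. The values $p(x+ls)$, $0\le l<|T|$, form a Vandermonde system in the unknowns $\theta_te^{-tx}$. Its nodes $e^{-ts}$ lie in $[1/2,1]$ and are at least $s/2$ apart. Lagrange's formula gives $|\theta|\le J^{Cb}\max_l|p(x+ls)|$.

The points $x+ls$ lie in $[s,2/J]$, where the weight in the integral is at least $J^{-C}$. Squaring and integrating over $x\in[s,2s]$ shows that the integral is at least $J^{-Cb}|\theta|^2$. We conclude by the Cauchy--Schwarz inequality, since $\rho^J$ is negligible with respect to $J^{-Cb}$ for $J\ge D$.\qed

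The next lemma is an inequality of Marcinkiewicz--Zygmund type.

\begin{Lemma}[Sampling]\label{samp}
Let $P$ have degree at most $\Lambda\ge1$ and let $I$ be an interval of length $L$. Let $E\subset I$ be a finite set meeting every subinterval of length $g\ge1$. If $g\Lambda^2\le c_0L$, where $c_0$ is a small absolute constant, then
\[
\int_IP^2+\sum_{j\in I\cap\mathbb Z}P(j)^2+\frac L{\Lambda^2}\sup_IP^2\le Cg\sum_{i\in E}P(i)^2 .
\]
\end{Lemma}

\pf Cut $I$ into intervals $I_l$ with lengths in $[2g,4g]$, and pick distinct points $i_l\in E\cap I_l$. Then $\sup_{I_l}P^2\le2P(i_l)^2+8g\int_{I_l}P'^2$. By (\ref{markov}),
\[
\int_IP^2+\sum_{I\cap\mathbb Z}P^2\le Cg\sum_l\sup_{I_l}P^2\le Cg\sum_EP^2+C\Big(\frac{g\Lambda^2}L\Big)^2\int_IP^2,
\]
and the last term can be absorbed. Finally $\sup_IP^2\le L^{-1}\|P\|_2^2+2\|P\|_2\|P'\|_2\le C\Lambda^2L^{-1}\|P\|_2^2$.\qed

For $J\ge D$ let $\Lambda_J=\lceil b\log^2J\rceil$. Let $V_J$ be the Taylor polynomial of degree $\Lambda_J$, at the point $3J/2$, of $z\mapsto(\mathcal A(z+t))_{t\in T}$. The function $\mathcal A$ is bounded on $\Re z\ge0$, so Cauchy's estimates give, for $x,j\in[3J/4,2J]$,
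\begin{equation}\label{taylor}
|\langle\theta,V_J(x)\rangle-\tilde c_\theta(x)|\le e^{-c\Lambda_J}|\theta|,\qquad|V_J(j)-v_j|\le e^{-c\Lambda_J}.
\end{equation}
These errors are negligible with respect to $J^{-Cb}$. Hence Lemmas \ref{nondeg} and \ref{samp} yield
\begin{equation}\label{integral}
\int_J^{2J}\tilde c_\theta(x)^2dx\le C\|\theta\|^2_{[J,2J)}\qquad\mbox{if }T\subset[0,J).
\end{equation}

\begin{Lemma}[Expansion at infinity]\label{exp}
Let $p,m\ge1$ be any integers and $T=\{0,\ldots,p-1\}$. Let $F_r$ be the Taylor coefficients at $0$ of $F(x)=\psi(x)\sum_t\theta_te^{-tx}$. Then, for $z>0$,
\[
\Big|\tilde c_\theta(z)-\sum_{r<m}F_r\Gamma(r+\beta)z^{-r-\beta}\Big|\le C^{p+m}m^m|\theta|\,z^{-m-\beta}.
\]
\end{Lemma}

\pf We have $|F|\le C^p|\theta|$ on the disc $|x|\le2x_0$. Cauchy's estimates give, for all $x\ge0$,
\[
\Big|F(x)\1\{x\le x_0\}-\sum_{r<m}F_rx^r\Big|\le2C^p|\theta|(x/x_0)^m .
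\]
Integrate against $e^{-zx}x^{\beta-1}dx$.\qed

In the next two lemmas $T=\{0,\ldots,b-1\}$.

\begin{Lemma}[Range of a block]\label{hor}
For each $\theta$ there is a polynomial $P$ such that
\begin{align}
|c_\theta(j)-j^{-\beta}P(1/j)|&\le e^{-R}j^{-\beta}\|\theta\|_{[D,K)}\qquad(j\ge D),\label{h1}\\
|P(y)|&\le CH^{\beta-1/2}\|\theta\|_{[D,K)}\qquad(y\in\mathbb C,\ |y|\le1/H).\label{h2}
\end{align}
Consequently
\begin{equation}\label{h3}
|v_j|_{[D,K)}\le CH^{\beta-1/2}j^{-\beta}\quad(j\ge H),\qquad
\|\theta\|_{[K,\infty)}\le C\omega^{-3(\beta-1/2)}\|\theta\|_{[D,K)}.
\end{equation}
\end{Lemma}

\pf Apply Lemma \ref{exp} with $m=R$. For $z\ge D$ the error is at most $(CR/D)^R|\theta|z^{-\beta}$, and $|\theta|\le n^{Cb}\|\theta\|_{[D,2D)}$ by Lemma \ref{nondeg}. This gives (\ref{h1}) with $\deg P<R$, and the same bound for $\tilde c_\theta(z)$ at real $z\ge D$. Put $\alpha=2\beta-2>-1$. Summing (\ref{integral}) over dyadic intervals,
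\[
\int_0^{1/D}y^\alpha P(y)^2dy=\int_D^\infty z^{-2\beta}P(1/z)^2dz\le C\|\theta\|^2_{[D,\infty)} .
\]
The orthonormal polynomials of the weight $y^\alpha$ on $[0,1]$ are (Szeg\H o \cite{Sz}, Chapter IV)
\[
p_r(y)=(2r+\alpha+1)^{1/2}\binom{r+\alpha}r\,{}_2F_1(-r,r+\alpha+1;\alpha+1;y).
\]
For $r<R$ and $|y|\le R^{-2}$, the $l$-th term of the hypergeometric series has modulus at most $C^l/((\alpha+1)_l\,l!)$. Hence $\sum_{r<R}|p_r(y)|^2\le CR^{2\alpha+2}$ on this disc.

After rescaling, the Cauchy--Schwarz inequality gives (\ref{h2}) with $\|\theta\|_{[D,\infty)}$ on the right. Together with (\ref{h1}) this implies $\|\theta\|_{[K,\infty)}\le C(H/K)^{\beta-1/2}\|\theta\|_{[D,\infty)}$. As $K/H$ is large, $\|\theta\|_{[D,\infty)}\le2\|\theta\|_{[D,K)}$, and all the claims follow.\qed

For $b\le k\le n_1/2$ define the quadratic form
\[
Q_k(\theta)=\min_{\theta'\in\R^b}\sum_{D\le j<n}\big(c_\theta(j+k)-c_{\theta'}(j)\big)^2 .
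\]
It measures how well a block placed $k$ steps earlier reproduces the frequency $\theta$. It is positive definite, by Lemma \ref{nondeg} applied to the union of the two blocks with $J=n_1$. We use the same symbol for its matrix.

\begin{Lemma}[Few lags share a frequency]\label{few}
For each $\theta\ne0$, at most $CK\log n$ integers $k\in[b,n_1/2]$ satisfy $Q_k(\theta)\le\frac1{16}\|\theta\|^2_{[n_1,n)}$.
\end{Lemma}

\pf Call these $k$ exceptional. Normalize $\|\theta\|_{[n_1,n)}=1$ and put $M(J)=\|\theta\|_{[J,n)}$. The function $M$ is non-increasing, $M\ge1$ on $[D,n_1]$, and $M(D)\le n^{Cb}$ by Lemma \ref{nondeg}. We claim that for exceptional $k$,
\begin{equation}\label{rec}
M(k+K)\le\tfrac12M(k+D),\qquad M(k+K)\le n^CM(k+D)^{1/2}.
\end{equation}
Write $M_*=M(k+D)$ and let $\theta'$ be the minimizer in $Q_k(\theta)$. Then
\[
\|\theta'\|_{[D,K)}\le2M_*,\qquad M(k+K)\le\|\theta'\|_{[K,\infty)}+\tfrac14 .
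\]
The first bound in (\ref{rec}) now follows from (\ref{h3}).

For the second, let $P$ be the polynomial attached to $\theta'$ by Lemma \ref{hor}. We have $|P|\le n^{C_1}M_*$ on the disc $|y|\le1/H$, for a constant $C_1$. The error in (\ref{h1}) is at most $j^{-\beta}$. For integers $j\in[n_1,2n_1]$ we have $j+k\in[n_1,n)$, so $|c_{\theta'}(j)|\le5/4$ and $|P(1/j)|\le n^C$.

Let $m$ be the least positive integer with $(K/H)^m\ge n^{C_1}M_*$; thus $m\le Cb\log n$. The Taylor polynomial $P_0$ of $P$ of degree $m$ at $0$ satisfies $|P-P_0|\le1$ on $[0,1/K]$. Interpolate $P_0$ at the points
\[
y_l=(n_1+l\lfloor n_1/m\rfloor)^{-1},\qquad0\le l\le m,
\]
for which $|y_l-y_{l'}|\ge|l-l'|/(8mn_1)$. On $[0,1/K]$ we obtain
\[
|P_0|\le n^C\Big(\frac{8mn_1}K\Big)^m\frac{2^m}{m!}\le n^C\Big(\frac{44n_1}K\Big)^m\le n^C\Big(\frac KH\Big)^{m/2}\le n^{C}M_*^{1/2},
\]
because $44n_1/K\le88\omega\le\omega^{3/2}$. By (\ref{h1}), $\|\theta'\|_{[K,\infty)}\le n^CM_*^{1/2}$. This proves (\ref{rec}).

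Now let $k_1<k_2<\cdots$ be exceptional and at least $K$ apart, so that $M(k_{i+1}+D)\le M(k_i+K)$. The second bound in (\ref{rec}) brings $M$ below $n^C$ in $O(\log n)$ steps. The first would then bring it below $1$ in $O(\log n)$ further steps. Hence such a sequence has $O(\log n)$ terms.\qed

\subsection{Smoothing by arbitrary innovations}

\begin{Prop}\label{smooth}
Let $T\subset[0,n_1)$ with $|T|\le2b$, and let $J_1=2^iD\ge n_1$. Put
\[
Y=\sum_{D\le j<J_1}\xi_{-j}v_j+\Gamma,\qquad\Gamma\sim\mathcal N\big(0,b^{-2}\Sigma_{[J_1,2J_1)}\big),
\]
with $\Gamma$ independent of $\xi$. Then, for all $u\in\R^T$,
\begin{equation}\label{shift1}
\tv(Y+u,Y)\le C(\log n)^{10}|u|_{[D,n\wedge J_1)}+C/n .
\end{equation}
Moreover $X_T=(X_t)_{t\in T}$ satisfies
\begin{equation}\label{shift2}
\tv(X_T+u,X_T)\le C(\log n)^{10}|u|_{[D,n)}+C/n .
\end{equation}
\end{Prop}

\pf As $J_1\to\infty$, $Y$ converges in law to $\sum_{j\ge D}\xi_{-j}v_j$, which is an independent summand of $X_T$. Total variation is lower semicontinuous, so (\ref{shift2}) follows from (\ref{shift1}). We prove (\ref{shift1}) by a Lindeberg replacement, in which each step adds a little to the Gaussian part.

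\smallskip
\emph{Step 1: cells.} For each range $[J_0,2J_0)$ with $J_0=2^iD$, put $q=\lceil\log^2J_0\rceil$. Cut the range into consecutive cells with lengths between $q^{10}$ and $2q^{10}$. Let $\mathcal G$ be the set of left endpoints of all cells.

Choose $M_0$ such that the law of $\xi_0$ given $|\xi_0|\le M_0$ is not degenerate. Call $j$ good if $|\xi_{-j}|\le M_0$. In a cell, let $I_l$ ($1\le l\le q$) be the set of good lags congruent to $l$ modulo $q$. Outside an event of probability at most $\sum_{J_0}CJ_0qe^{-cq^2}\le1/n$, each $I_l$ meets every subinterval of length $q^3$ of its cell, and this holds in all cells.

We condition on such a configuration of good lags and on the values of the other innovations. Up to a constant vector, $Y$ is then $\Gamma+\sum\zeta_jv_j$. The sum runs over the good lags in $[D,J_1)$, and the $\zeta_j$ are iid, centered, bounded and non-degenerate.

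\smallskip
\emph{Step 2: the Gaussian part.} For $D\le J\le J_1$ put
\[
S_J=\Sigma_{\mathcal G\cap[J,J_1)}+b^{-2}\Sigma_{[J_1,2J_1)} .
\]
Then $\theta^\top S_J\theta\ge\sigma_J^2\|\theta\|^2_{\mathcal G\cap[J,2J)}$, where $\sigma_J=1$ if $2J\le J_1$ and $\sigma_J=1/b$ otherwise. Apply Lemma \ref{samp} to $\langle\theta,V_J\rangle$ with $E=\mathcal G\cap[J,2J)$, on an interval $I=[J-C\log^{20}J,2J]$. By (\ref{taylor}),
\begin{equation}\label{star}
\|\theta\|^2_{[J,2J)}+\frac J{\Lambda_J^2}\sup_I\langle\theta,V_J\rangle^2\le C\sigma_J^{-2}(\log J)^{20}\,\theta^\top S_J\theta+e^{-c\Lambda_J}|\theta|^2 .
\end{equation}
Use this at $J'=\max(J,n_1)\le J^3$, together with Lemma \ref{nondeg} and $S_J\ge S_{J'}$. It follows that
\begin{equation}\label{crude}
\theta^\top S_J\theta\ge J^{-Cb}|\theta|^2 .
\end{equation}
The last term of (\ref{star}) can therefore be dropped, at the cost of changing $C$.

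Fix a cell $[j_0,J)$ with $J\le J_1$, of length $m\le C\log^{20}J$. By (\ref{star}),
\[
m^2\sup_I|V_J|_{S_J}^2\le\frac{Cb^2\log^{64}J}{\sigma_J^2J}\le\frac C{\log n}.
\]
The last bound uses $J\ge D$ when $\sigma_J=1$, and $J\ge n_1/2$ otherwise. Let $P$ be the Taylor polynomial of $V_J$ of degree $q$ at $j_0$. By (\ref{markov}), its error on the cell is at most $(Cm\Lambda_J^2/J)^{q+1}\sup_I|V_J|_{S_J}$ in the norm $|\cdot|_{S_J}$. With (\ref{taylor}) and (\ref{crude}) we get, for all $i$ in the cell,
\begin{equation}\label{cell}
|v_i-P(i)|_{S_J}\le e^{-q},\qquad|P(i)|_{S_J}\le\frac C{m\sqrt{\log n}} .
\end{equation}

\smallskip
\emph{Step 3: matching moments.} Apply Lemma \ref{samp} on the cell with $E=I_l$ and $g=q^3$. Every polynomial $p$ of degree at most $q^2$ satisfies $p(j_0)^2\le Cq^{-3}\sum_{I_l}p(i)^2$. By duality there are weights $w_i$ such that, for all these $p$ and all $l$,
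\[
\sum_{i\in I_l}w_ip(i)=p(j_0),\qquad\sum_{i\in I_l}w_i^2\le Cq^{-3}.
\]
The variables $Z_l=\sum_{i\in I_l}w_i\zeta_i$ are independent and centered.

Let $\tau(x)=\E[\zeta e^{x\zeta}]/\E[e^{x\zeta}]$. Since $\tau(0)=0$ and $\tau'(0)>0$, near $0$ we can write
\[
e^{-x^2/2}=\sum_{k\ge0}g_k\tau(x)^k,\qquad g_0=1,\quad|g_k|\le C_0^k .
\]
Define
\[
\pi=\sum_{k=0}^qg_kZ_1\cdots Z_k .
\]
Then $\E\pi=1$ and $\E\pi^2\le4$. Also $\pi\ge0$ whenever all $|Z_l|\le1/(2C_0)$. Hoeffding's inequality gives $\mathbb P(\pi<0)\le2qe^{-cq^3}$, so $\E\pi_-\le e^{-q}$.

Let $p$ be a real polynomial of degree at most $q$. The weights reproduce $p,p^2,\ldots,p^q$, so that $\sum_{I_l}w_i\tau(tp(i))=\tau(tp(j_0))+O(t^{q+1})$ as $t\to0$. Summing over the good lags of the cell, we obtain
\[
\frac{\E[\pi e^{t\sum p(i)\zeta_i}]}{\E[e^{t\sum p(i)\zeta_i}]}
=\sum_{k=0}^qg_k\prod_{l=1}^k\sum_{i\in I_l}w_i\tau(tp(i))
=e^{-t^2p(j_0)^2/2}+O(t^{q+1}).
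\]
Let $U=\sum\zeta_iP(i)$ and let $G\sim\mathcal N(0,1)$ be independent of everything else. Taking $p=\langle\theta,P\rangle$ and polarizing, we find that for every polynomial $\Pi$ on $\R^T$ of degree at most $q$,
\begin{equation}\label{match}
\E\big[\pi\,\Pi(U+GP(j_0))\big]=\E\,\Pi(U).
\end{equation}

\smallskip
\emph{Step 4: replacement.} Let $\gamma$ be the density of $\Gamma_J\sim\mathcal N(0,S_J)$. Its derivative of order $r$ in a direction $z$ has $L^1$ norm $|z|_{S_J}^r\E|\mathrm{He}_r(G)|\le|z|_{S_J}^r\sqrt{r!}$, where $\mathrm{He}_r$ is the Hermite polynomial. Hence the Taylor remainder of order $q$ of $z\mapsto\gamma(\cdot-z)$ has $L^1$ norm at most $|z|_{S_J}^{q+1}/\sqrt{(q+1)!}$. By (\ref{match}), (\ref{cell}) and $\E|G|^r\le2^{r/2}\sqrt{r!}$,
\[
\big\|\E\gamma(\cdot-U)-\E[\pi\gamma(\cdot-U-GP(j_0))]\big\|_1\le\big(C/\sqrt{\log n}\big)^{q+1}\le e^{-q}.
\]
Replacing $\pi$ by $\pi_+/\E\pi_+$ costs at most $2\E\pi_-$. Replacing each $P(i)$ by $v_i$ costs at most $Cme^{-q}$ in all. So, if $(\zeta_i')$ has density $\pi_+/\E\pi_+$ with respect to the law of $(\zeta_i)$,
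\[
\tv\Big(\Gamma_J+\sum\zeta_iv_i,\ \Gamma_J+Gv_{j_0}+\sum\zeta_i'v_i\Big)\le Cme^{-q}.
\]
The vector $\Gamma_J+Gv_{j_0}$ has law $\mathcal N(0,S_{j_0})$.

We start from $\Gamma=\Gamma_{J_1}$ and treat the cells one by one, down to lag $D$. The total error is at most $\sum_{J_0}CJ_0e^{-\log^2J_0}\le1/n$. Thus $Y$ is within $C/n$ of the sum of $\Gamma_D$ and an independent vector, and
\[
\tv(Y+u,Y)\le|u|_{S_D}+C/n .
\]
Finally, Lemma \ref{samp} and (\ref{taylor}), summed over the disjoint dyadic ranges starting below $n\wedge J_1$, give with (\ref{crude}) that $\|\theta\|^2_{[D,n\wedge J_1)}\le C(\log n)^{20}\theta^\top S_D\theta$. This proves (\ref{shift1}).\qed

\subsection{Proof of Proposition \ref{var}}\label{pvar}

Let $T=\{0,\ldots,b-1\}$ and $\nu_0=\mathcal N(0,b^{-2}\Sigma_{[n_1,2n_1)})$. Split a function $f$ with $|f|\le1$ as
\[
f=f^\flat+f^\sharp,\qquad f^\flat=\nu_0*f .
\]

\noindent\underline{The smooth part.} Let $U=\sum_{j\ge n_1}\xi_{-j}v_j$. The conditional expectation of $f^\flat(W_0)$ given $(\xi_{-j})_{j\ge n_1}$ is $\Psi(U)$, where
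\[
\Psi(u)=\E f\Big(\sum_{j<D}\xi_{-j}v_j+Y+u\Big)
\]
and $Y$ is the vector of Proposition \ref{smooth} with $J_1=n_1$. By (\ref{shift1}) and (\ref{h3}),
\[
\E|\Psi(U)-\Psi(0)|\le C(\log n)^{10}\Big(\sum_{j\ge n_1}|v_j|^2_{[D,K)}\Big)^{1/2}+\frac Cn\le C(\log n)^{10}\omega^{2-4\beta}+\frac Cn .
\]
This bounds the covariance of $f_l^\flat(W_l)$ and $f_{l'}^\flat(W_{l'})$ when $l-l'\ge n_1+b$. Therefore
\begin{equation}\label{low}
\Var\Big(\frac1n\sum_lf_l^\flat(W_l)\Big)\le\frac C\omega+C(\log n)^{10}\omega^{2-4\beta}.
\end{equation}

\noindent\underline{The rough part.} For $b\le k\le n_1/2$ put
\[
\nu_k=\mathcal N(0,b^{-3/2}Q_k),\qquad\mu_k=\nu_k-\nu_k*\nu_0,\qquad\varepsilon=b^{-1/4}(\log n)^{10}.
\]
Apply (\ref{shift2}) to the set $T\cup(T+k)$, that is, to the pair $(W_0,W_k)$. The norm of a shift $(0,u)$ is exactly $|u|_{Q_k}$, and $\int|u|_{Q_k}\nu_k(du)\le b^{-1/4}$. So adding an independent noise of law $\nu_k$ to $W_k$ changes the law of the pair by at most $C\varepsilon$. Since $\nu_k*f^\sharp=\mu_k*f$, we get
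\begin{equation}\label{cov}
\sup_{|g|\le2}\big|\E f^\sharp(W_k)g(W_0)\big|\le2\big(\E(\mu_k*f)(W_0)^2\big)^{1/2}+C\varepsilon .
\end{equation}

We now transfer the right-hand side to Lebesgue measure, in the spirit of Coifman and Weiss (1977) \cite{CW}. By (\ref{h3}), $Q_k\le C\Sigma_{[D,n)}$. So (\ref{shift2}) for a single block gives
\[
\int\tv(W_0+u,W_0)\,|\mu_k|(du)\le C\varepsilon .
\]
Let $W'$ be the sum of $W_0$ and an independent $\mathcal N(0,b^{-2}\Sigma_{[D,n)})$ vector. It has a density $\varphi^2$, with $\varphi\ge0$, and $\tv(W',W_0)\le C\varepsilon$. Moreover $\|\varphi-\varphi(\cdot-u)\|_2^2\le2\tv(W_0+u,W_0)$. It follows that
\[
\|(\mu_k*f)\varphi-\mu_k*(f\varphi)\|_2\le\int\|\varphi-\varphi(\cdot-u)\|_2\,|\mu_k|(du)\le C\varepsilon^{1/2}.
\]
Since $\|f\varphi\|_2\le1$, Plancherel's theorem gives
\[
\sum_k\E(\mu_k*f)(W_0)^2\le2\sum_k\|\mu_k*(f\varphi)\|_2^2+Cn_1\varepsilon\le2\sup_\theta\sum_k\widehat\mu_k(\theta)^2+Cn_1\varepsilon,
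\]
where
\[
\widehat\mu_k(\theta)=\exp\big(-\tfrac12b^{-3/2}Q_k(\theta)\big)\Big(1-\exp\big(-\tfrac12b^{-2}\|\theta\|^2_{[n_1,2n_1)}\big)\Big)\in[0,1].
\]
Put $x=\|\theta\|^2_{[n_1,n)}$. If $Q_k(\theta)>x/16$, then $\widehat\mu_k(\theta)\le b^{-2}x\exp(-b^{-3/2}x/32)\le Cb^{-1/2}$. By Lemma \ref{few} there are at most $CK\log n$ other values of $k$. As $K/n_1\le C/\omega$ and $b^{-1/4}\le1/\omega$, inequality (\ref{cov}) yields
\begin{equation}\label{avg}
\frac1{n_1}\sum_{b\le k\le n_1/2}\ \sup_{|g|\le2}\big|\E f^\sharp(W_k)g(W_0)\big|\le C(\log n)^{10}\omega^{-1/2}.
\end{equation}

Let $I$ be an interval of at most $n_1/2$ indices. Expand $\E(\sum_{l\in I}f_l^\sharp(W_l))^2$ and apply (\ref{avg}) to $f=f_l$ for each $l$. The pairs at distance less than $b$ contribute at most $Cn_1b$. The second moment is therefore at most $Cn_1^2(\log n)^{10}\omega^{-1/2}$. Cutting $[0,n)$ into at most $Cn/n_1$ such intervals, we obtain from Minkowski's inequality
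\[
\E\Big(\frac1n\sum_lf_l^\sharp(W_l)\Big)^2\le C(\log n)^{10}\omega^{-1/2}.
\]
Together with (\ref{low}) and $\omega^{-5}\le Cb^4(\log n)^{69}/n$, this proves the proposition.\qed

\subsection{Proofs of Theorem \ref{main}, Corollary \ref{cor} and Theorem \ref{extr}}

\noindent\textbf{Theorem \ref{main}.} We may assume that $b^4\le n$. Use windows $W_l$ of length $b'=\max(2b,\lceil n^{1/5}\rceil)$. The block $Y_{b,i}$ is contained in each of the $h$ windows with $ih-h+2\le l\le ih+1$. Hence $\widehat\K_{b,n}(x)$ is an average of terms $f_l(W_l)$ over $Nh\in(n-b,n]$ consecutive indices. The same is true of $\widehat\K_{b,n}(x-)$.

By Proposition \ref{var}, both have variance at most $C\eta$, where $\eta=(b'^4(\log n)^{A_0}/n)^{\delta_0}$. Monotonicity and a grid of $r$ quantiles of $\K_b$ give
\[
\E\sup_x|\widehat\K_{b,n}(x)-\K_b(x)|\le C/r+C\sqrt{r\eta}.
\]
Take $r=\lceil\eta^{-1/3}\rceil$ and note that $b'^4/n\le C(b^4/n)^{1/5}$. The theorem follows with $A=5A_0$ and $\delta=\delta_0/15$.\qed

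\noindent\textbf{Corollary \ref{cor}.} The convergence $\K_b\to\K$ is uniform and $\K$ is uniformly continuous. This gives convergence in probability of both estimators.

For the last claim put $m_r=r^p$, with $p$ a large integer. By Theorem \ref{main} and the Borel--Cantelli lemma, the error at sample size $m_r$ tends to $0$ a.s., uniformly over $h\in\{1,b\}$ and the $O(\log r)$ powers of two $b\le m_r^\kappa$. For $m_{r-1}\le n\le m_r$ we have $\sup_x|\widehat\K_{b,n}-\widehat\K_{b,m_r}|\le C_p(1/r+b/n)$, which concludes the proof.\qed

\noindent\textbf{Theorem \ref{extr}.} The first claim is a case of Theorem \ref{main}. It implies that $\widehat{\mathbb H}_{b,n}(v_b+\cdot/u_b)\to\mathbb H$ uniformly in probability, so the quantiles converge too. Thus $u_b(\widehat v-v_b)\to\mathbb H^\leftarrow(1/2)$ and $u_b/\widehat u\to\Delta$ in probability. The continuity of $\mathbb H$ gives the result.\qed

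\subsection{Proof of Theorem \ref{lower}}

The scales of Section \ref{not} are no longer in force.

\begin{Lemma}\label{real}
Let $R$ be a large integer, $R^{3/2}\le J\le R^2$ and $T=\{0,\ldots,3R-1\}$. Let $F$ be a real polynomial of degree at most $R$ with $|F|\le1$ on $[0,1]$. There is $\theta\in\R^T$ such that
\[
|c_\theta(j)-(J/j)^\beta F(J/j)|\le2^{-R}(J/j)^2\qquad(j\ge J).
\]
\end{Lemma}

\pf The coefficients $\phi_r$ of $F$ are bounded by $C^R$. Since $J\le R^2$, the polynomial
\[
\Psi(x)=\sum_r\phi_rJ^{r+\beta}x^r/\Gamma(r+\beta)
\]
is bounded by $(CR)^R$ on the unit disc. In the local coordinate $y=1-e^{-x}$, the function $\Psi/\psi$ is holomorphic on a fixed disc around $0$. Its Taylor polynomial of degree $3R-1$ in $y$ can be written $\sum_{t\in T}\theta_te^{-tx}$, with $|\theta|\le(CR)^R$. By construction $\psi(x)\sum\theta_te^{-tx}=\Psi(x)+O(x^{3R})$.

Lemma \ref{exp} with $p=m=3R$ now bounds the error by $(CR^4/J^3)^R(J/j)^{3R}+\rho^j(CR)^R$. Since $J\ge R^{3/2}$, the claim follows.\qed

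Let $\Pi_m$ be the Fej\'er polynomial, of degree $m-1$, defined by $\Pi_m(\sin^2\alpha)=\sin^2(m\alpha)/(m\sin\alpha)^2$. It satisfies $\Pi_m(0)=1$ and $0\le\Pi_m(y)\le\min\{1,1/(m^2y)\}$ on $[0,1]$.

\medskip
\noindent\underline{Recovering the innovations.} We isolate one innovation at a time with a peaked polynomial of degree about the square root of its lag. This is the device of Krasikov and Roditty (1997) \cite{KR} and Borwein, Erd\'elyi and K\'os (1999) \cite{BEK}.

Let $i$ be large. In case (a) take $L=2$ and a large constant $\kappa$. In case (b) take $L=\lceil\log i\rceil$ and $\kappa=2$. Put
\[
m=\lceil\kappa\sqrt i\rceil,\qquad R=Lm,\qquad J=i-3R+1,\qquad F(y)=\big(y\,\Pi_m(1-y)\big)^L .
\]
Lemma \ref{real} gives $\theta$ with $|c_\theta(J)-1|\le2^{-R}$ and
\[
|c_\theta(j)|\le\kappa^{-2L}(j-J)^{-2}+2^{-R}(J/j)^2\qquad(j>J).
\]
Suppose that $3R\le b$. The linear form $\sum_t\theta_tX_{b-3R+1+t}$ is then observed, and its term of lag $J$ is $c_\theta(J)\xi_{b-i}$. If $\xi_b,\ldots,\xi_{b-i+1}$ are known, we subtract their contribution and divide by $c_\theta(J)$. This gives $\xi_{b-i}$ plus an error, and we round to the nearest possible value.

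In case (a) the error is at most $C(\kappa^{-4}+i2^{-R})$, so rounding is always correct. In case (b) the error has variance at most $C(16^{-L}+i4^{-R})\le Ci^{-2}$, so rounding fails with probability $O(i^{-2})$.

The condition $3R\le b$ holds for $i\le i_b$, where $i_b$ has order $b^2$ in case (a) and $b^2/\log^2b$ in case (b). For fixed $i$, invertibility and rounding recover $\xi_{b-i}$ with probability tending to $1$ as $b\to\infty$. We use this for $i<i_0(b)$, where $i_0(b)\to\infty$ slowly enough, and the recursion afterwards. Hence, with probability tending to $1$, measurable functions of $(X_1,\ldots,X_b)$ recover all of $\xi_b,\ldots,\xi_{b-i_b}$.

\medskip
\noindent\underline{A slowly varying statistic.} Now fix an integer $L\ge\max(\beta,2)$. Choose $m=m_b$ of order $\sqrt{i_b}$ with $3Lm\le b$ and $m^2+b\le i_b$. Apply Lemma \ref{real} with $R=Lm$, $J=m^2$ and $F=\Pi_m^L$, and put
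\[
g(x)=x^{-\beta}\big(\sqrt x\,\sin(1/\sqrt x)\big)^{2L}.
\]
Subtract from $\sum_t\theta_tX_{1+t}$ the terms of lag $j<m^2$, using the recovered innovations, and normalize. This defines a statistic $s_b$ which, with probability tending to $1$, equals
\[
S_b=\frac{m^{2\beta-2}}{\|g\|_2}\sum_{j\ge m^2}c_\theta(j)\xi_{1-j}.
\]
The step functions $x\mapsto m^{2\beta}c_\theta(\lfloor m^4x\rfloor)\1\{x\ge m^{-2}\}$ are uniformly bounded and converge to $g$ in $L^2(0,\infty)$. Indeed, the main term in Lemma \ref{real} converges pointwise and is dominated by $Cx^{-\beta}\min(1,x)^L$, while the error term is exponentially small.

By Lindeberg's theorem, $S_b$ converges in law to $\mathcal N(0,1)$. Likewise, $S_b$ and its translate by $(t+o(1))m^4$ time steps converge jointly to a Gaussian pair with correlation
\[
r(t)=\|g\|_2^{-2}\int_0^\infty g(x)g(x+|t|)\,dx>0 .
\]
If $\limsup b_n^4/r_n>0$, then $n/m_{b_n}^4\to\lambda\in[0,\infty)$ along a subsequence. Along it, bounded convergence gives
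\[
\Var\widehat\K_{b_n,n}(0)\longrightarrow\frac1{2\pi}\int_0^1\!\!\int_0^1\arcsin r(\lambda(s-t))\,ds\,dt>0 .
\]
If $b_n^4/r_n\to\infty$, then $\lambda=0$ along the whole sequence. The variance tends to $1/4$ and the mean to $1/2$, which forces the Bernoulli limit. Finally $\E|\widetilde\K_{b,n}(0)-\widehat\K_{b,n}(0)|\le\K_b(\epsilon_n)-\K_b(0)\to0$.\qed

\subsection{Proof of Theorem \ref{arma}}\label{parma}

Let $p=\deg\Phi$. Solving the recursion backwards gives, for $r\ge0$,
\[
X_{1-r}=\lambda_r(X_1,\ldots,X_p)+F_r,
\]
where $\lambda_r$ is linear and $F_r$ takes finitely many values. Let $\mathcal F$ be the countable set of all these values.

The variables $X_0$ and $X_0-X_r$, $r\ge1$, are series in $\xi$ with infinitely many non-zero coefficients. Their laws are continuous by L\'evy's theorem. By Wiener's lemma, their characteristic functions tend to $0$ in density. On the other hand, a Bohr set
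\[
\{y>0:\ \mathrm{dist}(yz,\mathbb Z)<\eta\mbox{ for all }z\in\mathcal F_0\},\qquad\mathcal F_0\mbox{ finite},\ \eta>0,
\]
has positive lower density. We can therefore choose numbers $y_\nu$ with two properties: $\mathrm{dist}(y_\nu z,\mathbb Z)\to0$ for every $z\in\mathcal F$, and $y_\nu X_0$ and each $y_\nu(X_0-X_r)$ become uniform modulo $1$. Along a subsequence, the fractional parts $(\{y_\nu X_t\})_t$ converge in law to a stationary sequence $(U_t)$ with uniform marginals and no ties.

Let $M_t^R=\max_{0\le r\le R}U_{t-r}$ and let $G_R$ be its distribution function, which is continuous. We claim that
\[
\mathbb P(M_0^R\ne M_1^R)\to0\qquad(R\to\infty).
\]
Indeed $\sup_{s\le t}U_s$ is stationary and non-decreasing in $t$, hence a.s.\ constant. A term exceeding all its predecessors would thus be the unique maximum of the whole sequence. By stationarity this has probability zero. The same holds with successors in place of predecessors, and the claim follows.

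Given $b\ge p$, let $n(b)$ be the largest $n$ with $b_n=b$, or $n(b)=b$ if there is none. Choose $R$ with $n(b)\,\mathbb P(M_0^R\ne M_1^R)\le1/b$, and put
\[
s_b(X_1,\ldots,X_b)=G_R\Big(\max_{0\le r\le R}\{y_\nu\lambda_r(X_1,\ldots,X_p)\}\Big).
\]
As $\nu\to\infty$, the values of this statistic on the first $n(b)$ windows converge jointly in law to $(G_R(M_t^R))_{1\le t\le n(b)}$. These variables are uniform, and they are all equal with probability at least $1-1/b$.

Choose $\nu=\nu(b)$ so large that $\K_b$ is within $1/b$ of the uniform distribution function, and that the $n(b)$ indicators of $\{s_b\le1/2\}$ agree with probability at least $1-2/b$. Then $\widehat\K_{b_n,n}(1/2)$ converges in law to a Bernoulli$(1/2)$ variable.\qed

\end{document}
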